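\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NI}{\mathrm{NI}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}

\title{Lifted quasistatic dynamics converge at a polynomial rate\\ for smooth zero-sum games on compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin particle dynamics for mixed Nash equilibria can take time exponential in the inverse temperature. We show that this cost disappears when each particle carries a weighted pair of pure strategies. For every smooth payoff on a compact connected $n$-dimensional manifold without boundary, the quasistatic Wasserstein gradient flow of Ma and Ying, run on such pairs, reaches an $\eps$-Nash equilibrium of the unregularized game in time $\tilde O(\eps^{-(n+5)/2})$. Over payoffs of bounded $C^2$ norm it can need time $\eps^{-n/2}$. With four strategies per particle, the time-averaged flow needs only $\tilde O(\eps^{-5/2})$, provided the slow player's best responses at equilibrium are nondegenerate. On tori and products of spheres, the fully discrete inner-outer algorithm on pairs has expected error $\eps$ with $\tilde O(\eps^{-4})$ particles and $\eps^{-O(n)}$ evaluations. The constants depend on the manifold and the payoff, and may be exponential in $n$.
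\end{abstract}

\section{Introduction}
Zero-sum games with continuous strategies appear throughout machine learning, most prominently in generative adversarial networks~\citep{goodfellow}. Their payoff $K(x,y)$ is rarely convex-concave. One therefore looks for a mixed Nash equilibrium, which is a saddle point of
\[
E(p,q)=\int K(x,y)\,p(dx)\,q(dy)
\]
over probability distributions. It exists for continuous payoffs on compact spaces~\citep{glicksberg}. Langevin particle methods search for it without a grid. They represent $p$ and $q$ by particles that follow noisy gradient dynamics at an inverse temperature $\beta$.

\citet{maying} introduced the quasistatic Wasserstein gradient flow (QSWGF), in which one player responds instantly to the other, and proved that it converges for every $\beta$. They discretized it into an inner-outer algorithm, quasistatic Langevin gradient descent (QSLGD). The regime of interest is large $\beta$, because accuracy $\eps$ is guaranteed only when $\beta$ is of order $\eps^{-1}\log(1/\eps)$. For general payoffs, the convergence times proved since then are of order $e^{C\beta}$~\citep{lu}. This reflects the true behavior of the flow. To redistribute mass between two good strategies, particles must cross the bad strategies between them.

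In this paper, we remove this obstacle without changing the dynamics. We let one particle represent a weighted mixture of two or four pure strategies. This gives an equivalent smooth game on a larger compact manifold, which we call the lifted game, and we run the QSWGF on it. A strategy of small weight barely feels the payoff. It can therefore cross a barrier freely and regain its weight on the other side.

Our contributions are the following. They concern smooth payoffs on a compact connected manifold of dimension $n$ without boundary.
\begin{enumerate}
\item With two strategies per particle, all Gibbs responses satisfy a log-Sobolev inequality with constant $O(\beta^{(n+3)/2})$. The QSWGF then reaches an $\eps$-Nash equilibrium in time $\tilde O(\eps^{-(n+5)/2})$, with no condition on the landscape. Over payoffs of bounded $C^2$ norm, the exponent cannot be lowered below $n/2$.
\item With four strategies per particle, the exponent becomes $5/2$ in every dimension if the slow player's best responses at equilibrium are nondegenerate. Here the fast player's strategy is averaged over time.
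\item On tori and products of spheres, we analyze QSLGD on pairs with finitely many particles, finite inner loops and positive step sizes. It reaches expected error $\eps$ with $\tilde O(\eps^{-4})$ particles and $\eps^{-O(n)}$ evaluations of $K$ and $\nabla K$.
\end{enumerate}
The constants may be exponential in $n$. In fixed dimension, a polynomial dependence on $1/\eps$ can also be obtained by solving a matrix game on a grid. What is new is that Langevin dynamics achieve it.

\section{Related work}
\citet{hsieh} analyzed mirror descent on mixed strategies, with Gibbs sampling as a subroutine. \citet{domingo} introduced mean-field Langevin descent-ascent. They also proved time-averaged convergence of a Wasserstein--Fisher--Rao flow, which moves mass nonlocally. After \citet{maying}, \citet{lu} proved exponential convergence at a finite speed ratio, building on the entropy method of \citet{chizat} and \citet{nws}. His rate is proportional to a log-Sobolev bound that is exponentially small in $\beta$, and his annealed dynamics has error $O(\log\log t/\log t)$. The discrete guarantees of \citet{kim} and \citet{ding} also depend exponentially on the inverse temperature. \citet{cai} obtain polynomial bounds for strongly convex-concave payoffs. At equal speeds, descent-ascent converges locally~\citep{seo,wc26} but not always globally~\citep{mourrat}. For a deterministic weighted particle method, \citet{wc22} prove local exponential convergence under nondegeneracy conditions. To our knowledge, no global rate polynomial in $1/\eps$ was known for a Langevin particle method on general smooth games.

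Our construction draws on two earlier ideas. The first is that a unit of zero weight can be moved at no cost, which is used to rule out spurious valleys in wide networks~\citep{venturi}. The second is simulated tempering~\citep{marinari,ge}, since the weight of a strategy acts as its inverse temperature. Unlike tempering, our dynamics needs no estimate of a partition function. Lifts by a weight variable are common in optimization over signed measures. There, \citet{wmc} showed that a large family of lifts cannot have both the smoothness and the uniform log-Sobolev inequality that mean-field Langevin theory needs, unless the regularization is strong. We normalize the weights within each particle, which keeps the lifted space compact and smooth.

Our finite-particle estimate adapts the conditional log-Sobolev argument of \citet{crw} and \citet{nitanda25}. The time discretization uses Girsanov's theorem, as in \citet{dalalyan}.

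\section{The lifted quasistatic dynamics}\label{sec:dyn}
Let $\Omega$ be a compact connected Riemannian manifold of dimension $n\ge1$ without boundary. Densities are taken with respect to the normalized volume $\sigma$. Write $S(p)=\int p\log p\,d\sigma\ge0$ and $I(p\|\nu)=\int|\nabla\log(p/\nu)|^2dp$.

\begin{assumption}\label{as:K}
$K\in C^\infty(\Omega\times\Omega)$, $|K|\le1$, and the first and second covariant derivatives of $K$ are bounded by $L\ge1$.
\end{assumption}
Unless stated otherwise, $\beta\ge2$, and $C,c$ are positive constants that depend only on $\Omega$ and $L$ and may change between lines.

Let $U(x,q)=\int K(x,y)q(dy)$ and $V(y,p)=\int K(x,y)p(dx)$, and let $v=\min_p\max_qE(p,q)$. A pair $(p,q)$ is an $\eps$-Nash equilibrium if the Nikaid\^o--Isoda error
\[
\NI(p,q)=\max_yV(y,p)-\min_xU(x,q)
\]
is at most $\eps$. The Gibbs responses are
\[
q[p]=\frac{e^{\beta V(\cdot,p)}}{Z_q(p)},\qquad p[q]=\frac{e^{-\beta U(\cdot,q)}}{Z_p(q)},
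\]
where $Z_q$ and $Z_p$ are the normalizing constants. The QSWGF is
\begin{equation}\label{eq:flow}
q_t=q[p_t],\qquad \partial_tp_t=\nabla\cdot\big(p_t\nabla(U(\cdot,q_t)+\beta^{-1}\log p_t)\big).
\end{equation}

\begin{theorem}[{\citealp[Theorem 4]{domingo}; \citealp[Theorem 5 and Lemma 2]{maying}}]
For smooth $K$ and $\beta>0$, there is a unique pair with $p^*=p[q^*]$ and $q^*=q[p^*]$. From any initial distribution, (\ref{eq:flow}) has a unique solution. It is smooth for $t>0$ and converges weakly to $(p^*,q^*)$.
\end{theorem}

We measure progress by the excess free energy
\[
\cE(p)=\log Z_q(p)+S(p)-F^*,\qquad F^*=\log Z_q(p^*)+S(p^*).
\]
The following facts are essentially known; compare \citet[Lemma 4.1]{lu}.

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{as:K}, the flow satisfies $\frac{d}{dt}\cE(p_t)=-\beta^{-1}I(p_t\|p[q_t])$. For all $p,q$,
\begin{gather}
\cE(p)=\KL(p\|p^*)+\KL(q^*\|q[p])\le\KL\big(p\,\|\,p[q[p]]\big),\label{eq:sandwich}\\
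\beta\max V(\cdot,p)\le\log Z_q(p)+C\log\beta,\qquad-\beta\min U(\cdot,q)\le\log Z_p(q)+C\log\beta,\label{eq:soft}\\
\max V(\cdot,p)-v\le\frac{\cE(p)+C\log\beta}{\beta},\qquad\NI(p,q[p])\le\frac{\cE(p)+C\log\beta}{\beta}+\sqrt{2\cE(p)}.\label{eq:NI}
\end{gather}
\end{proposition}

We now define the lift. For $J\ge2$ and positive integers $\mathbf k=(k^1,\dots,k^J)$, let
\[
\hat\Omega=\Omega^J\times\mathbb S^{k^1+\dots+k^J-1},
\]
with the product metric and normalized volume $\hat\sigma$. A point is $\hat x=(x_1,\dots,x_J,a_1,\dots,a_J)$ with $a_i\in\mathbb R^{k^i}$. It has weights $w_i=|a_i|^2$ and represents the mixed strategy $m_{\hat x}=\sum_iw_i\delta_{x_i}$. The lifted payoff is
\[
\hat K(\hat x,\hat y)=E(m_{\hat x},m_{\hat y}).
\]
A distribution $\hat p$ on $\hat\Omega$ \emph{induces} the strategy $p=\int m_{\hat x}\,\hat p(d\hat x)$ on $\Omega$. We use the \emph{pair lift} $\mathbf k=(1,1)$ and the \emph{quadruple lift} $\mathbf k=(1,1,n,n)$.

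\begin{proposition}\label{prop:lift}
If $K$ satisfies Assumption~\ref{as:K}, so does $\hat K$, with a constant depending on $L$ and $\mathbf k$. If $\hat p,\hat q$ induce $p,q$, then
\[
\hat U(\hat x,\hat q)=\sum_iw_iU(x_i,q),
\]
and likewise for $\hat V$. The two games have the same value, and $\NI(\hat p,\hat q)=\NI(p,q)$.
\end{proposition}

\begin{remark}
The regularized equilibrium $(\hat p^*,\hat q^*)$ of the lifted game does not in general induce $(p^*,q^*)$. Our target is the unregularized game, for which both are approximate equilibria.
\end{remark}

\section{Convergence analysis}\label{sec:conv}
Let $(\hat p_t,\hat q_t)$ solve (\ref{eq:flow}) for the lifted game, and let $(p_t,q_t)$ be the induced strategies. We start from a smooth positive density with $S(\hat p_0)\le\beta$, such as the uniform one.

\begin{theorem}[{\bf main theorem}]\label{thm:main}
Under Assumption~\ref{as:K}, the QSWGF of the pair lift satisfies
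\[
\KL(\hat p_t\|\hat p^*)+\KL(\hat q^*\|\hat q_t)\le3\beta\exp\big(-c\,t\,\beta^{-(n+5)/2}\big).
\]
For $\eps\in(0,1/2)$ and $\beta=C\eps^{-1}\log(1/\eps)$, we have $\NI(p_t,q_t)\le\eps$ for all $t\ge C\beta^{(n+5)/2}\log\beta$.
\end{theorem}

The dimension has to appear in this exponent.

\begin{proposition}\label{prop:lower}
Fix $\Omega$ and any $\mathbf k$. There is $c>0$ such that, for each small $\eps$, some payoff satisfying Assumption~\ref{as:K} with $L=1$ has the following property. For every $\beta>0$, the lifted flow started from $\hat\sigma$ has $\NI(p_t,q_t)>\eps$ for all $t\le c\,\eps^{-n/2}$.
\end{proposition}

The payoffs in this lower bound are flat outside a small ball. For a given game, the quadruple lift replaces $n$ by a number that measures flatness near equilibrium.

\begin{assumption}\label{as:deg}
There are $\kappa\in[0,n]$, $s_0\in(0,1)$ and $C_0\ge1$ such that every $q$ with $\min U(\cdot,q)\ge v-s_0$ satisfies
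\[
\sigma\big\{x:\ U(x,q)\le\min U(\cdot,q)+s_0,\ |\nabla_xU(x,q)|\le r\big\}\le C_0r^{n-\kappa}\qquad\text{for all }r>0.
\]
\end{assumption}

Every game satisfies this with $\kappa=n$.

\begin{proposition}\label{prop:nondeg}
Let Assumption~\ref{as:K} hold. Suppose that for every $q$ with $\min U(\cdot,q)=v$, the Hessian of $U(\cdot,q)$ is positive definite at each of its global minimizers. Then Assumption~\ref{as:deg} holds with $\kappa=0$.
\end{proposition}

\begin{theorem}\label{thm:quad}
Let Assumptions~\ref{as:K} and~\ref{as:deg} hold. There are $C$ and $\beta_0$, depending only on $\Omega,L,s_0,C_0$, such that for $\beta\ge\beta_0$ and $T\ge C\beta^{(\kappa+5)/2}\log\beta$, the QSWGF of the quadruple lift satisfies
\[
\max_yV(y,p_T)-v\le\frac{C\log\beta}{\beta},\qquad\frac1T\int_T^{2T}\NI(p_t,q_t)\,dt\le\frac{C\log\beta}{\beta}.
\]
\end{theorem}

Since $\NI$ is convex, the second bound also holds for the time-averaged strategies. Under the hypothesis of Proposition~\ref{prop:nondeg}, accuracy $\eps$ therefore takes time $\tilde O(\eps^{-5/2})$. The equilibrium need not be unique, and nothing is assumed about non-global minima.

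\paragraph{Proof sketch}
Call a smooth function $U$ on $\Omega$ \emph{admissible} if $0=\min U\le U\le2$ and its gradient and Hessian are bounded by $L$. Put
\[
W(\hat x)=\sum_iw_iU(x_i),\qquad\nu\propto e^{-\beta W}\hat\sigma .
\]
By Proposition~\ref{prop:lift}, every Gibbs response of either player in the lifted game has this form. Theorem~\ref{thm:main} follows from Proposition~\ref{prop:basic} and a log-Sobolev inequality.

\begin{lemma}\label{lem:lsi}
For the pair lift and every admissible $U$, we have $\KL(p\|\nu)\le\Lambda\,I(p\|\nu)$ for all $p$, with $\Lambda=C\beta^{(n+3)/2}$.
\end{lemma}

The proof connects two states by three kinds of moves. We shift all the weight to the better point, move the weightless point anywhere, and shift the weight onto it. The price is the inverse volume of the set of nearly optimal points, which is at most $C\beta^{n/2}$.

The quadruple lift avoids this price. A point of weight $w$ is confined near a minimum of $U$ to a radius of about $(\beta w)^{-1/2}$. If $k^i=n$, weights of order $w$ have volume $w^{n/2}$. The product $(\beta w)^{-n/2}w^{n/2}$ does not depend on $w$, so such a point can enter or leave a narrow well without meeting an entropic barrier. It can still be trapped in a flat region far above the minimum. The two points with $k^i=1$ get the particle out of such regions. We use two points of each kind so that one of them always has weight at most $1/2$.

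\begin{lemma}\label{lem:energy}
Consider the quadruple lift, an admissible $U$ and $s\in(0,1)$. For $\beta\ge\beta_0$ and every smooth positive density $p$ on $\hat\Omega$,
\begin{equation}\label{eq:coarse}
\int W\,dp\le2s+C\big(\beta^{-1}+\beta^{1/2}I(p\|\nu)\big).
\end{equation}
If also $\sigma\{U\le3s,\ |\nabla U|\le r\}\le C_0r^{n-\kappa}$ for some $\kappa\in[0,n]$ and all $r>0$, then
\begin{equation}\label{eq:fine}
\int W\,dp\le C\big(\beta^{-1}\log\beta+\beta^{(\kappa+1)/2}I(p\|\nu)\big).
\end{equation}
Here $C$ and $\beta_0$ depend only on $\Omega,L,s$ and, in (\ref{eq:fine}), on $C_0$.
\end{lemma}

The game links the two inequalities. When the dissipation is small, (\ref{eq:coarse}) forces the fast player's response to be nearly optimal. Assumption~\ref{as:deg} then makes (\ref{eq:fine}) available. Complete proofs are in the appendix.

\section{The lifted quasistatic Langevin gradient descent method}\label{sec:particle}
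Let $\Omega$ now be a finite product of unit spheres of positive dimension. This includes tori, and the pair lift $\hat\Omega$ is again such a product. For a point $z$ and a tangent vector $g$, define
\[
\mathrm{Step}_\eta(z,g)=\Pi\big(\mathrm{Exp}_z(-\eta g)+\sqrt{2\eta}\,\xi\big).
\]
Here $\xi$ is a fresh standard Gaussian vector in the ambient space, and $\Pi$ normalizes each factor. The following is the QSLGD of \citet{maying}, written on the manifold and applied to $\hat K$.

\medskip
\noindent\textbf{Algorithm 1.} Draw $X^{(1)},\dots,X^{(N)},Y^{(1)},\dots,Y^{(N)}$ independently from $\hat\sigma$. For $t=0,\dots,T$:
\begin{enumerate}
\item Let $\mu$ be the empirical measure of the $X$ particles. Repeat $k_1+k_2$ times, for every $i$,
\[
Y^{(i)}\gets\mathrm{Step}_{\eta_y}\big(Y^{(i)},-\beta\nabla\hat V(Y^{(i)},\mu)\big).
\]
\item If $t<T$, let $\bar q$ be the empirical measure of all $Y$ positions in the last $k_2$ repetitions. For every $i$, set
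\[
X^{(i)}\gets\mathrm{Step}_{\eta_x}\big(X^{(i)},\beta\nabla\hat U(X^{(i)},\bar q)\big).
\]
\end{enumerate}
Return the strategies $p_{\rm out},q_{\rm out}$ induced by the empirical measures of the final particles.

\begin{theorem}\label{thm:alg}
Let $\Omega$ be as above, let Assumption~\ref{as:K} hold, and let $\eps\in(0,1/2)$. The parameters of Algorithm 1 can be chosen, depending only on $\Omega,L,\eps$, so that
\[
\bE\,\NI(p_{\rm out},q_{\rm out})\le\eps,\qquad N\le C\eps^{-4}\log^2(1/\eps),
\]
with at most $C\eps^{-c_0n}$ evaluations of $K$ and $\nabla K$. Here $c_0$ is an absolute constant.
\end{theorem}

\begin{remark}
The gradients in step 2 can be accumulated as running sums. The memory is therefore $O(N)$ vectors, and its exponent in $1/\eps$ does not depend on $n$. We have not optimized $c_0$.
\end{remark}

\subsection{Examples}
Theorems~\ref{thm:main} and~\ref{thm:alg} cover, after rescaling, the torus game and the polynomial games on spheres tested by \citet{maying}. The following game on the circle shows the effect of the lift:
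\[
5K(x,y)=-\cos2x+\cos2y+(\cos x-\tfrac12)(\cos y-\tfrac12).
\]
With $m=\int\cos x\,dp$, we have
\[
5\max_yV(y,p)=\int(1-\cos2x)\,dp+\max\big\{\tfrac12(m-\tfrac12),\ \tfrac32(\tfrac12-m)\big\}.
\]
Hence $v=0$, and the only optimal $p$ is $\frac34\delta_0+\frac14\delta_\pi$.

For every $q$, the function $5U(x,q)$ equals $-\cos2x+b\cos x$ plus a constant, with $|b|\le3/2$. Its local minima $0$ and $\pi$ are nondegenerate. Theorem~\ref{thm:quad} gives error $O(\beta^{-1}\log\beta)$ in time $O(\beta^{5/2}\log\beta)$.

Now start the unlifted flow from the uniform distribution. One third of the mass lies in $\{\cos x\le-1/2\}$. On the arcs $\{-1/2\le\cos x\le-2/5\}$, the drift points toward $\pi$ with speed at least $c$, whatever $q_t$ is. By comparison with a constant drift and the standard exit estimate~\citep{fw}, a particle crosses these arcs by time $t$ with probability at most $C(1+t)e^{-c\beta}$. So $p_t(\cos x\le-2/5)\ge0.3$ for a time exponential in $\beta$. The distributions with this property form a compact set that excludes the optimal one. The error of the unlifted flow thus stays above a positive constant for an exponentially long time.

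\section{Discussion}
We have shown that a few strategies per particle turn the exponential time scale of the quasistatic dynamics into a polynomial one. Lemma~\ref{lem:lsi} does not refer to a game. It can be inserted in other results that assume a uniform log-Sobolev inequality on a compact manifold, such as those for convex mean-field optimization~\citep[Theorem 2.1]{wmc}. On a torus, whose pair lift is a torus, it makes both the speed ratio and the rate in \citet[Theorem 2.1]{lu} polynomial in $\beta$.

Several questions remain. The exponents in Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} differ by $5/2$. Theorem~\ref{thm:quad} uses the exact response $q[p_t]$, and we have not proved a dimension-free exponent for the discrete algorithm. We have also not tested the lift numerically, so its value for training mixtures of GANs is open.

\begin{thebibliography}{99}
\bibitem[Bakry et~al.(2014)]{bgl} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
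\bibitem[Cai et~al.(2024)]{cai} Y. Cai, S. Mitra, X. Wang, and A. Wibisono. On the convergence of min-max Langevin dynamics and algorithm. arXiv:2412.20471.
\bibitem[Chen et~al.(2022)]{crw} F. Chen, Z. Ren, and S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
\bibitem[Chizat(2022)]{chizat} L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.
\bibitem[Dalalyan(2017)]{dalalyan} A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. B}, 79, 2017.
\bibitem[Ding et~al.(2023)]{ding} S. Ding, H. Dong, C. Fang, Z. Lin, and T. Zhang. PAPAL: a provable particle-based primal-dual algorithm for mixed Nash equilibrium. arXiv:2303.00970.
\bibitem[Domingo-Enrich et~al.(2020)]{domingo} C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, and J. Bruna. A mean-field analysis of two-player zero-sum games. arXiv:2002.06277.
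\bibitem[Freidlin \& Wentzell(2012)]{fw} M. Freidlin and A. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.
\bibitem[Ge et~al.(2018)]{ge} R. Ge, H. Lee, and A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. \emph{NeurIPS}, 2018.
\bibitem[Glicksberg(1952)]{glicksberg} I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.}, 3, 1952.
\bibitem[Goodfellow et~al.(2014)]{goodfellow} I. Goodfellow et al. Generative adversarial nets. \emph{NeurIPS}, 2014.
\bibitem[Hsieh et~al.(2019)]{hsieh} Y.-P. Hsieh, C. Liu, and V. Cevher. Finding mixed Nash equilibria of generative adversarial networks. \emph{ICML}, 2019.
\bibitem[Kim et~al.(2023)]{kim} J. Kim, K. Yamamoto, K. Oko, Z. Yang, and T. Suzuki. Symmetric mean-field Langevin dynamics for distributional minimax problems. arXiv:2312.01127.
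\bibitem[Lu(2022)]{lu} Y. Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective. arXiv:2212.08791.
\bibitem[Ma \& Ying(2022)]{maying} C. Ma and L. Ying. Provably convergent quasistatic dynamics for mean-field two-player zero-sum games. \emph{ICLR}, 2022. arXiv:2202.10947.
\bibitem[Marinari \& Parisi(1992)]{marinari} E. Marinari and G. Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.}, 19, 1992.
\bibitem[Mourrat \& Pillaud-Vivien(2026)]{mourrat} J.-C. Mourrat and L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.
\bibitem[Nitanda et~al.(2022)]{nws} A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem[Nitanda et~al.(2025)]{nitanda25} A. Nitanda et al. Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. \emph{ICML}, 2025.
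\bibitem[Saloff-Coste(2002)]{saloff} L. Saloff-Coste. \emph{Aspects of Sobolev-Type Inequalities}. Cambridge University Press, 2002.
\bibitem[Seo et~al.(2026)]{seo} G. Seo, M. Shin, P. Monmarch\'e, and B. Choi. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564.
\bibitem[Venturi et~al.(2019)]{venturi} L. Venturi, A. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR}, 20, 2019.
\bibitem[Wang \& Chizat(2022)]{wc22} G. Wang and L. Chizat. An exponentially converging particle method for the mixed Nash equilibrium of continuous games. arXiv:2211.01280.
\bibitem[Wang \& Chizat(2026)]{wc26} G. Wang and L. Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999.
\bibitem[Wang et~al.(2024)]{wmc} G. Wang, A. Mousavi-Hosseini, and L. Chizat. Mean-field Langevin dynamics for signed measures via a bilevel approach. arXiv:2406.17054.
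\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:dyn}}
\subsection{Proof of Proposition~\ref{prop:basic}}
The first variation of $\log Z_q$ at $p$ is $\beta U(\cdot,q[p])$. Integration by parts then gives the dissipation identity. For any probability measure $\mu$, substituting the Gibbs densities gives
\begin{align}
\beta E(\mu,q[\mu])&=\log Z_q(\mu)+S(q[\mu]),\label{eq:A1}\\
\log Z_q(\mu)-F^*&=\KL(q^*\|q[\mu])-\int\log p^*\,d\mu.\label{eq:A2}
\end{align}
The Gibbs variational principle gives $\log Z_p(q)\ge-\beta E(p^*,q)-S(p^*)$ and $\log Z_q(p^*)\ge\beta E(p^*,q)-S(q)$, with equality at $q=q^*$. Hence $S(q)+\log Z_p(q)\ge-F^*$, again with equality at $q^*$. It follows that $\log Z_p(q^*)\le-F^*$ and, by (\ref{eq:A1}),
\begin{equation}\label{eq:A3}
\beta E(\mu,q[\mu])+\log Z_p(q[\mu])\ge\log Z_q(\mu)-F^*.
\end{equation}
Taking $\mu=p$ and adding $S(p)$ to (\ref{eq:A2}) and (\ref{eq:A3}) proves (\ref{eq:sandwich}).

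For (\ref{eq:soft}), restrict each partition function to the ball of radius $1/\beta$ around an optimizer. This ball has volume at least $c\beta^{-n}$, and the exponent differs there from its maximum by at most $L$.

By (\ref{eq:soft}), $F^*\le-\log Z_p(q^*)\le\beta v+C\log\beta$. Together with $\log Z_q(p)\le F^*+\cE(p)$, this gives the first part of (\ref{eq:NI}). Finally, $\log Z_p$ is $\beta$-Lipschitz in $L^1$, so Pinsker's inequality yields
\begin{equation}\label{eq:A4}
\log Z_q(\mu)+\log Z_p(q[\mu])\le\log Z_q(\mu)-F^*+\beta\sqrt{2\KL(q^*\|q[\mu])}.
\end{equation}
With (\ref{eq:sandwich}) and (\ref{eq:soft}), this gives the second part. \qed

\subsection{Proof of Proposition~\ref{prop:lift}}
The function $\hat K$ is an average of values $K(x_i,y_j)$ with smooth weights, which gives the first claim. The formulas for $\hat U$ and $\hat V$ follow from bilinearity. Every Dirac mass is some $m_{\hat x}$, so $\min\hat U(\cdot,\hat q)=\min U(\cdot,q)$ and $\max\hat V(\cdot,\hat p)=\max V(\cdot,p)$. For the same reason, every strategy on $\Omega$ is induced by one on $\hat\Omega$. The remaining claims follow. \qed

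\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}}
We begin with a trace inequality. For smooth $f$ on $\Omega\times[0,\delta]$ with $\delta=\beta^{-1/2}$,
\begin{equation}\label{eq:trace}
\Var_\sigma f(\cdot,0)\le C\sqrt\beta\int_0^\delta\!\!\int\big(|\nabla_xf|^2+|\partial_\theta f|^2\big)\,d\sigma\,d\theta .
\end{equation}
Indeed, for each $\theta\in[0,\delta]$ the left side is at most $2\Var_\sigma f(\cdot,\theta)+2\delta\iint|\partial_\theta f|^2$. Apply the Poincar\'e inequality of $\Omega$ and average over $\theta$.

For either lift we have $|\Delta W|\le C$. Expanding the square in $I(p\|\nu)$ and integrating by parts therefore gives
\begin{equation}\label{eq:fisher}
I(p\|\hat\sigma)\le I(p\|\nu)+2\beta\int\Delta W\,dp\le I(p\|\nu)+C\beta.
\end{equation}
Since $W\ge0$, we also have
\begin{equation}\label{eq:klW}
\KL(p\|\nu)\le S(p)+\beta\int W\,dp.
\end{equation}

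\subsection{Proof of Lemma~\ref{lem:lsi}}
Write $(a_1,a_2)=(\cos\theta,\sin\theta)$, $u=\beta U$ and $z=\int e^{-u}d\sigma$. Within distance $\beta^{-1/2}$ of a minimizer we have $u\le L/2$, so $z\ge c\beta^{-n/2}$. We first prove that $\nu$ has Poincar\'e constant at most $C\sqrt\beta/z$. For smooth $f$, let
\[
\cD=\int|\nabla f|^2e^{-\beta W}\,d\sigma(x_1)\,d\sigma(x_2)\,d\theta .
\]
At each angle $\theta_l=l\pi/2$, $l\in\mathbb Z/4\mathbb Z$, one of the two points has weight one. Call it $x_{(l)}$. Let $f_l=f(\cdot,\cdot,\theta_l)$, and let $g_l(x_{(l)})$ be the $\sigma$-average of $f_l$ over the other point.

\emph{Step 1: moving the weightless point.} For $|\theta-\theta_l|\le\beta^{-1/2}$ we have $|\beta W-u(x_{(l)})|\le2$. Apply (\ref{eq:trace}) in the weightless point and integrate over $x_{(l)}$:
\begin{equation}\label{eq:B1}
\iint(f_l-g_l)^2e^{-u(x_{(l)})}\,d\sigma\,d\sigma\le C\sqrt\beta\,\cD .
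\end{equation}

\emph{Step 2: transferring the weight.} Since $\beta W\le u(x_1)+u(x_2)$, the Cauchy--Schwarz inequality gives
\[
(f_{l+1}-f_l)^2e^{-u(x_1)-u(x_2)}\le\frac\pi2\int|\partial_\theta f|^2e^{-\beta W}d\theta .
\]
Combining this with (\ref{eq:B1}) and $u\ge0$,
\[
\iint(g_l-g_{l+1})^2e^{-u(x_1)-u(x_2)}\,d\sigma\,d\sigma\le C\sqrt\beta\,\cD .
\]
Let $c_l$ and $v_l$ be the mean and variance of $g_l$ under $e^{-u}\sigma/z$. The functions $g_l$ and $g_{l+1}$ depend on different variables, so the left side equals $z^2\big(v_l+v_{l+1}+(c_l-c_{l+1})^2\big)$. Hence, for every $l$,
\begin{equation}\label{eq:B2}
\int(g_l-c_0)^2e^{-u}\,d\sigma=z\big(v_l+(c_l-c_0)^2\big)\le C\sqrt\beta\,z^{-1}\cD .
\end{equation}

\emph{Step 3: general weights.} Fix $x_1,x_2,\theta$. The function $W$ is monotone on the quarter circle containing $\theta$. Let $\theta_l$ be an endpoint of it at which $W$ is smallest. The density $e^{-\beta W}$ does not decrease from $\theta$ to $\theta_l$, so
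\[
(f(\theta)-f_l)^2e^{-\beta W(\theta)}\le\frac\pi2\int|\partial_\theta f|^2e^{-\beta W}d\theta,\qquad e^{-\beta W(\theta)}\le e^{-u(x_{(l)})}.
\]
Write $f-c_0=(f-f_l)+(f_l-g_l)+(g_l-c_0)$. Using (\ref{eq:B1}) and (\ref{eq:B2}) for all four values of $l$, we get $\int(f-c_0)^2e^{-\beta W}\le C\sqrt\beta z^{-1}\cD$. The Poincar\'e constant of $\nu$ is thus $C_P\le C\beta^{(n+1)/2}$.

\emph{Step 4: from Poincar\'e to log-Sobolev.} The volume $\hat\sigma$ satisfies a log-Sobolev inequality. So (\ref{eq:fisher}) and (\ref{eq:klW}) give $\KL(p\|\nu)\le CI(p\|\nu)+C\beta$. By Rothaus' lemma~\citep[Proposition 5.1.3]{bgl}, an inequality $\KL\le aI+b$ together with a Poincar\'e constant $C_P$ implies $\KL\le(a+C_P(b+2)/4)I$. Hence $\Lambda=C\beta^{(n+3)/2}$ works. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Apply Proposition~\ref{prop:basic} to the lifted game. By (\ref{eq:sandwich}) and Lemma~\ref{lem:lsi}, $\frac d{dt}\cE(\hat p_t)\le-\cE(\hat p_t)/(\beta\Lambda)$. Since $|\log Z_q|\le\beta$, we have $\cE(\hat p_0)\le3\beta$. Gr\"onwall's inequality gives the first claim. The second follows from (\ref{eq:NI}) and Proposition~\ref{prop:lift}. \qed

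\subsection{Proof of Proposition~\ref{prop:lower}}
Here the constants depend on $\Omega$ and $\mathbf k$. Let $r=C\sqrt\eps$, and let $\phi:\Omega\to[0,1]$ be a smooth bump supported in a ball $B_r$ and equal to one at its center. For large $C$ and small $\eps$, we can choose $\phi$ so that $K(x,y)=-2\eps\phi(x)$ satisfies Assumption~\ref{as:K} with $L=1$.

The lifted flow is the linear Fokker--Planck equation with potential $W=-2\eps\sum_iw_i\phi(x_i)\le0$. The maximum principle for $\hat p_te^{\beta W}$ gives $\hat p_t\le e^{-\beta W}$. Take a cutoff $\psi:\Omega\to[0,1]$ that equals one on $B_r$, vanishes outside $B_{2r}$, and has $|\Delta\psi|\le Cr^{-2}$. Put $\Psi=\prod_i(1-\psi(x_i))$. Both $W$ and $\nabla W$ vanish on the support of $\Psi$. Therefore
\[
\NI(p_t,q_t)=\int(W+2\eps)\,d\hat p_t\ge2\eps\int\Psi\,d\hat p_t .
\]
If $\beta\le1/\eps$, then $\hat p_t\le e^2$, so $\int\Psi\,d\hat p_t\ge1-Cr^n$ at all times. If $\beta>1/\eps$, we use $\hat p_t\le1$ on the support of $\Psi$:
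\[
\frac d{dt}\int\Psi\,d\hat p_t=\beta^{-1}\int\Delta\Psi\,d\hat p_t\ge-C\eps r^{n-2}.
\]
In both cases $\int\Psi\,d\hat p_t\ge1-C(1+t)\eps^{n/2}$, which exceeds $1/2$ for $t\le c\eps^{-n/2}$. \qed

\section{Proof of Theorem~\ref{thm:quad} and Proposition~\ref{prop:nondeg}}
\subsection{Proof of Lemma~\ref{lem:energy}}
Write $I=I(p\|\nu)$, and let $\bE$ denote integration against $p$. We vary one point and its weight at a time.

\emph{Fibers.} Fix $i\in\{1,2,3,4\}$. Write $a_i=\omega\sin\theta$ and $(a_j)_{j\ne i}=\omega'\cos\theta$, with unit vectors $\omega,\omega'$ and $\theta\in[0,\pi/2]$. A \emph{fiber} is obtained by fixing $\omega$, $\omega'$ and $(x_j)_{j\ne i}$. Its coordinates are $x=x_i$ and $\theta$, and we put $w=w_i=\sin^2\theta$. We only use the range $\theta\le\pi/3$, that is, $w\le3/4$. In this range the conditional volume $\rho$ satisfies $d\rho\asymp\theta^{k^i-1}d\theta\,d\sigma$, where $\asymp$ means equality up to constant factors.

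The average
\[
A=A_i=\frac{1}{1-w_i}\sum_{j\ne i}w_jU(x_j)\in[0,2]
\]
is constant on a fiber, and $W=A+w(U(x)-A)$. Define
\[
h=\beta w(U(x)-A),\qquad d\mu=e^{-h}d\rho,\qquad f=\sqrt p\,e^{h/2},
\]
\[
\cM=\int_{\theta\le\pi/3}f^2\,d\mu,\qquad\cD=\int_{\theta\le\pi/3}\big(|\nabla_xf|^2+|\partial_\theta f|^2\big)\,d\mu .
\]
Then $f^2d\mu=p\,d\rho$. Integrated over all fibers, $\cM$ is at most $1$ and $\cD$ is at most $I/4$.

\emph{Step 1: states with a downhill direction.} For $\lambda\ge0$, let
\[
G_\lambda=\{\theta\le\pi/4\}\cap\big(\{|h|>\lambda\}\cup\{\beta w|\nabla U|^2>\lambda\}\big).
\]
We claim that
\begin{equation}\label{eq:down}
\int_{G_\lambda}f^2\,d\mu\le C\cD+Ce^{-c\lambda}\cM .
\end{equation}
We use three families of maps $\Phi_t$, $t\in[0,1]$. On $\{h>\lambda\}$, replace $w$ by $(1-t/2)w$. On $\{h<-\lambda\}$, replace $w$ by $(1+t/2)w$. On $\{\beta w|\nabla U|^2>\lambda\}$, move $x$ along the flow of $-\nabla U$, along which $|\nabla U|$ shrinks by a factor of at most $e^L$.

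In each case the paths stay in $\{w\le3/4\}$ and have speed at most $C$. The image under $\Phi_t$ of $\rho$ restricted to the starting set is at most $C\rho$. Moreover $h\circ\Phi_t\le h$ and $h\circ\Phi_1\le h-c\lambda$. Hence, with $\nabla$ the gradient in the fiber,
\[
f^2e^{-h}\le2e^{-c\lambda}(f^2e^{-h})\circ\Phi_1+C\int_0^1(|\nabla f|^2e^{-h})\circ\Phi_t\,dt .
\]
Integrating against $\rho$ proves (\ref{eq:down}).

We have $h=\beta(W-A)$ and $|h|\le2\beta$. Integrating (\ref{eq:down}) over $\lambda\in[0,2\beta]$ and over the fibers gives
\begin{equation}\label{eq:WA}
\bE\big[|W-A_i|;\ w_i\le1/2\big]\le C(I+\beta^{-1}).
\end{equation}
Now fix the constant $\lambda$ so that the coefficient of $\cM$ in (\ref{eq:down}) is at most $1/64$. It remains to treat
\[
R=\big\{\theta\le\pi/4,\ |h|\le\lambda,\ \beta w|\nabla U|^2\le\lambda\big\}.
\]

\emph{Step 2: fibers with $i\in\{1,2\}$ and $A\ge s$.} Here $d\rho\asymp d\theta\,d\sigma$. Let $f_0=f(\cdot,0)$. If $(x,\theta)\in R$, then $|h|\le\lambda$ on $\{x\}\times[0,\theta]$. Therefore
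\[
\int_Rf^2\,d\mu\le C\cD+C\int f_0^2\,d\sigma .
\]
Since $|h|\le2$ for $\theta\le\beta^{-1/2}$, (\ref{eq:trace}) gives $\Var_\sigma f_0\le C\sqrt\beta\,\cD$.

The set $B=\{U\le s/2\}$ has $\sigma(B)\ge c$. For $x\in B$ we have $h\le0$ for all $\theta$, and $h\le-\beta s/4$ for $\theta\in[\pi/4,\pi/3]$. Comparing $f_0(x)$ with the values of $f$ on that interval gives
\[
\int_Bf_0^2\,d\sigma\le C\cD+Ce^{-\beta s/4}\cM .
\]
Finally, $\int f_0^2\,d\sigma\le C(\Var_\sigma f_0+\int_Bf_0^2\,d\sigma)$. Together with Step 1, this shows that for large $\beta$,
\begin{equation}\label{eq:high}
\int_{\theta\le\pi/4}f^2\,d\mu\le C\sqrt\beta\,\cD+\cM/32 .
\end{equation}

\emph{Step 3: fibers with $i\in\{3,4\}$ and $\delta\le A\le2s$, where $\delta=30n\beta^{-1}\log\beta$.} In this step we assume the volume bound, and $d\rho\asymp\theta^{n-1}d\theta\,d\sigma$. Let $m$ be the least integer with $2^{-m}\pi/4\le\beta^{-1/2}$, and put $\theta_l=2^{l-m}\pi/4$ for $0\le l\le m$. Then $m\le C\log\beta$ and $\beta\theta_l^2\asymp4^l$. With $r_l=2^{-l}\operatorname{diam}\Omega$, define the cells
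\[
Q_0=\Omega\times[0,\theta_0],\qquad Q_l(x)=B(x,r_l)\times[\theta_l/4,\theta_l]\quad(1\le l\le m).
\]
Each cell has $\rho$-measure $\asymp\beta^{-n/2}$, and so does the intersection of two consecutive cells with the same $x$. This is where $k^i=n$ is used. For fixed $x$, each point of the fiber lies in at most three cells. Each cell satisfies a Poincar\'e inequality for $\rho$ with constant $C$. This follows by tensorization from the inequality on geodesic balls~\citep[Section 5.6]{saloff} and on intervals with the log-concave weight $\theta^{n-1}$.

Let $\bar f$ be the $\rho$-average of $f$ on $Q_0$. The averages on consecutive cells $Q,Q'$ have squared difference at most $C\beta^{n/2}\int_{Q\cup Q'}|\nabla f|^2d\rho$. Summing along the chain with the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:chain}
\int_{Q_l(x)}(f-\bar f)^2\,d\rho\le Cm\,\cD\qquad\text{whenever }h\le C\text{ on }Q_0\cup Q_1(x)\cup\dots\cup Q_l(x).
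\end{equation}
Note that $|h|\le2$ on $Q_0$.

We first apply (\ref{eq:chain}) at a global minimizer $x^*$ of $U$. On $Q_l(x^*)$ we have $U\le Lr_l^2/2$, so $h\le C-\beta wA$. On $Q_m(x^*)$ we also have $w\ge\sin^2(\pi/16)>1/30$. Hence
\begin{equation}\label{eq:root}
\beta^{-n/2}\bar f^{\,2}\le Cm\,\cD+C\int_{Q_m(x^*)}f^2\,d\rho\le Cm\,\cD+Ce^{-\beta A/30}\cM\le Cm\,\cD+C\beta^{-n}\cM .
\end{equation}

Next we cover $R$ by cells. For $l\ge1$, let $R_l$ be the set of $x$ such that $(x,\theta)\in R$ for some $\theta\in(\theta_l/2,\theta_l]$. For $x\in R_l$ we have $|U(x)-A|\le C4^{-l}$ and $|\nabla U(x)|\le C2^{-l}$. By Taylor's theorem, for every $l'\le l$,
\begin{equation}\label{eq:taylor}
|U-A|\le C4^{-l'}\quad\text{and}\quad|\nabla U|\le C2^{-l'}\qquad\text{on }B(x,r_{l'}).
\end{equation}
So $|h|\le C$ on each $Q_{l'}(x)$, and (\ref{eq:chain}) applies to $Q_l(x)$.

Take a maximal $r_l$-separated subset of $R_l$. The balls of radius $r_l/2$ around its points are disjoint. Once $l$ exceeds a constant, (\ref{eq:taylor}) and $A\le2s$ place these balls in $\{U\le3s,\ |\nabla U|\le C2^{-l}\}$. By the volume bound there are at most $C2^{l\kappa}\le C\beta^{\kappa/2}$ of them. For smaller $l$ there are at most $C$.

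Thus $R$ is covered by at most $Cm\beta^{\kappa/2}$ cells satisfying (\ref{eq:chain}), including $Q_0$. Since $\mu\le e^\lambda\rho$ on $R$, (\ref{eq:root}) gives
\[
\int_Rf^2\,d\mu\le Cm\beta^{\kappa/2}\big(m\,\cD+\beta^{-n/2}\bar f^{\,2}\big)\le Cm^2\beta^{\kappa/2}\cD+Cm\beta^{-n/2}\cM .
\]
We have $m^2\le C\sqrt\beta$. Together with Step 1, for large $\beta$,
\begin{equation}\label{eq:low}
\int_{\theta\le\pi/4}f^2\,d\mu\le C\beta^{(\kappa+1)/2}\cD+\cM/32 .
\end{equation}

\emph{Step 4: summing over fibers.} Multiply (\ref{eq:high}) and (\ref{eq:low}) by $A$, and integrate over the fibers on which they hold. Since $A\le2$, and $A\le4W$ when $w\le3/4$,
\begin{align}
\bE\big[A_i;\ w_i\le\tfrac12,\ A_i\ge s\big]&\le C\beta^{1/2}I+\tfrac18\bE W,&&i=1,2,\label{eq:sum1}\\
\bE\big[A_i;\ w_i\le\tfrac12,\ \delta\le A_i\le2s\big]&\le C\beta^{(\kappa+1)/2}I+\tfrac18\bE W,&&i=3,4.\label{eq:sum2}
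\end{align}
At each point of $\hat\Omega$, choose $i\in\{1,2\}$ and $j\in\{3,4\}$ with $w_i,w_j\le1/2$. Put $\Theta=|W-A_i|+|W-A_j|$. By (\ref{eq:WA}), $\bE\Theta\le C(I+\beta^{-1})$.

We have $W\le s+A_i\mathbf 1\{A_i\ge s\}+\Theta$. So (\ref{eq:sum1}) gives $\frac34\bE W\le s+C(\beta^{1/2}I+\beta^{-1})$, which proves (\ref{eq:coarse}).

If $A_i<s$ and $A_j>2s$, then $\Theta>s$, and hence $W\le A_i+\Theta\le2\Theta$. In all cases, therefore,
\[
W\le\delta+2\Theta+A_i\mathbf 1\{A_i\ge s\}+A_j\mathbf 1\{\delta\le A_j\le2s\}.
\]
Now (\ref{eq:sum1}) and (\ref{eq:sum2}) give $\frac12\bE W\le\delta+C(\beta^{(\kappa+1)/2}I+\beta^{-1})$, which proves (\ref{eq:fine}). \qed

\subsection{Proof of Theorem~\ref{thm:quad}}
Fix $t$. We apply Lemma~\ref{lem:energy} to $\hat p_t$, with $U=U(\cdot,q_t)-\min U(\cdot,q_t)$ and $s=s_0/3$. Then $\nu$ is the Gibbs response to $\hat q_t$. Write $I_t=I(\hat p_t\|\nu)$ and
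\[
e_t=\int W\,d\hat p_t=E(p_t,q_t)-\min U(\cdot,q_t).
\]
By (\ref{eq:A1}) and (\ref{eq:soft}) for the lifted game,
\begin{equation}\label{eq:best}
E(p_t,q_t)\ge\max V(\cdot,p_t)-C\beta^{-1}\log\beta\ge v-C\beta^{-1}\log\beta .
\end{equation}
If $\min U(\cdot,q_t)\ge v-s_0$, then (\ref{eq:fine}) applies. Otherwise (\ref{eq:best}) gives $e_t\ge3s-C\beta^{-1}\log\beta$. For large $\beta$, (\ref{eq:coarse}) then forces $\beta^{1/2}I_t\ge c$, and so $e_t\le2\le C\beta^{1/2}I_t$. In both cases,
\begin{equation}\label{eq:et}
e_t\le C\beta^{-1}\log\beta+C\beta^{(\kappa+1)/2}I_t .
\end{equation}
By (\ref{eq:best}), the same bound holds for $\NI(p_t,q_t)$.

Jensen's inequality and the Sobolev inequality on $\hat\Omega$, applied to $\sqrt p$, give $S(p)\le C\log(2+I(p\|\hat\sigma))$. With (\ref{eq:fisher}), this yields $S(\hat p_t)\le C\log\beta+CI_t$. Combining (\ref{eq:sandwich}), (\ref{eq:klW}) and (\ref{eq:et}),
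\[
\cE(\hat p_t)\le C\log\beta+C\beta^{(\kappa+3)/2}I_t=C\log\beta-C\beta^{(\kappa+5)/2}\frac d{dt}\cE(\hat p_t).
\]
Since $\cE(\hat p_0)\le3\beta$, Gr\"onwall's inequality gives $\cE(\hat p_T)\le C\log\beta$ for the stated $T$. The first claim follows from (\ref{eq:NI}). For the second, integrate the bound on $\NI(p_t,q_t)$ and use $\int_T^{2T}I_t\,dt\le\beta\cE(\hat p_T)\le C\beta\log\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:nondeg}}
The set of mixed strategies is weakly compact, and $q\mapsto U(\cdot,q)$ is continuous into $C^2(\Omega)$. By compactness there are $\alpha>0$ and $s_0\in(0,1)$ such that $\nabla_x^2U(x,q)\succeq\alpha$ whenever $\min U(\cdot,q)\ge v-s_0$ and $U(x,q)\le\min U(\cdot,q)+2s_0$.

Cover $\Omega$ by finitely many geodesically convex balls of diameter at most $s_0/L$. For such $q$, the function $U(\cdot,q)$ is $\alpha$-strongly convex on each ball that meets $\{U\le\min U+s_0\}$. Two points of this ball at which $|\nabla U|\le r$ are within distance $2r/\alpha$. The set in Assumption~\ref{as:deg} therefore has volume at most $C_0r^n$. \qed

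\section{Proof of Theorem~\ref{thm:alg}}
In this section all quantities refer to the pair lift, and we drop the hats. Let $\Lambda\ge1$ be the constant of Lemma~\ref{lem:lsi}.

\subsection{Comparison with a diffusion}
\begin{lemma}\label{lem:disc}
Let $H$ be smooth on a product of unit spheres in $\mathbb R^D$, with $|\nabla H|\le G$ and $\|\nabla^2H\|\le G$ for some $G\ge1$. Let $\eta\le(2DG)^{-4}$ and $Z_{k+1}=\mathrm{Step}_\eta(Z_k,g_k)$. Suppose that $|g_k|\le G$ and that, for every history up to $Z_k$, the vector $g_k$ is drawn with $\bE|g_k-\nabla H(Z_k)|^2\le s^2$. Then the law of $Z_T$ is within total variation distance
\[
C\sqrt{(1+T\eta)(s^2+G^2\sqrt\eta)}
\]
of the law of $\tilde Z_{T\eta}$, with $C$ absolute. Here $\tilde Z$ starts at $Z_0$, and on $[k\eta,(k+1)\eta)$ it is the diffusion with generator
\[
\sum_b\alpha_{k,b}\big(\Delta_b-\mathbf 1\{k\ge1\}\nabla_bH\cdot\nabla_b\big).
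\]
The sum runs over the spheres, and the $\alpha_{k,b}\in[1/2,3/2]$ are random and independent of $Z_0$.
\end{lemma}

\begin{proof}
We use the skew-product decomposition of a Euclidean Brownian motion $B$ with generator $\Delta$, started at a unit vector. It shows that adding Gaussian noise and normalizing amounts to running a spherical Brownian motion for an independent time $\alpha\eta=\int_0^\eta|B_r|^{-2}dr$.

We have $|\alpha-1|\le\eta^{1/4}$ unless $\sup_{r\le\eta}|B_r-B_0|>\eta^{1/4}/4$. Clip every $\alpha$ to this range. By Gaussian tail bounds, this changes the trajectory with probability at most
\[
2DT\exp\big(-1/(64D\sqrt\eta)\big)\le CT\eta^{3/2}.
\]

On each sphere, let $M_k=Z_kg_k^\top-g_kZ_k^\top$, formed from the components on that sphere. Then $e^{\eta M_k}Z_k=\mathrm{Exp}_{Z_k}(-\eta g_k)$. Rotations commute with the spherical heat semigroup. So the clipped step is the time-$\eta$ transition of a diffusion $z_r$, started at $Z_k$, with generator $\sum_b\alpha_{k,b}\Delta_b+M_kz\cdot\nabla$. It satisfies
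\[
\bE|z_r-Z_k|^2\le C(D\eta+G^2\eta^2)\le C\sqrt\eta .
\]
For $k\ge1$, its drift differs from that of $\tilde Z$ by at most
\[
|g_k-\nabla H(Z_k)|+CG|z_r-Z_k|+G\eta^{1/4}.
\]
For $k=0$ the difference is at most $G$. Condition on the $\alpha_{k,b}$, and include the randomness of each $g_k$ in the filtration at time $k\eta$. By Girsanov's theorem, the relative entropy between the two path laws is at most $C\eta G^2+CT\eta(s^2+G^2\sqrt\eta)$. Pinsker's inequality concludes the proof, since $\min(1,x)\le\sqrt x$ absorbs the clipping error.
\end{proof}

\subsection{The inner loop}
Apply Lemma~\ref{lem:disc} to one $Y$ particle, with $H=-\beta V(\cdot,\mu)$, $G=C\beta$ and $s=0$. After its first time interval, $\tilde Z$ has density at most $C\eta_y^{-C}$ by the heat kernel bound. Its relative entropy with respect to $q[\mu]$ is then at most $2\beta+C\log(1/\eta_y)$. By Lemma~\ref{lem:lsi}, this entropy decays afterwards at rate at least $1/(2\Lambda)$.

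Take $k_1=1+\lceil4\Lambda\eta_y^{-1}\log(1/\eta_y)\rceil$. From any starting point, the law after $k_1$ steps is within total variation distance
\[
\gamma=C\beta\sqrt\Lambda\,\eta_y^{1/5}
\]
of $q[\mu]$. By the Markov property, the same is true after any larger number of steps.

Take $k_2=\lceil k_1/\gamma\rceil$, and center the function $y\mapsto\beta\nabla_xK(X^{(i)},y)$ under $q[\mu]$. Along one chain, its values at times at least $k_1$ apart have expected inner product at most $C\beta^2\gamma$. Its average over $k_2$ steps therefore has second moment at most $C\beta^2(k_1/k_2+\gamma)\le C\beta^2\gamma$. By convexity, the same holds after averaging over the chains. Hence, for any starting positions of the $Y$ particles,
\begin{equation}\label{eq:grad}
\sum_i\bE\big|\beta\nabla U(X^{(i)},\bar q)-\beta\nabla U(X^{(i)},q[\mu])\big|^2\le CN\beta^2\gamma .
\end{equation}

\subsection{The outer loop}
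Assume $N\ge\beta^2$. For a configuration $X$ with empirical measure $\mu$, let $H(X)=N\log Z_q(\mu)$. Then $\nabla_iH=\beta\nabla U(X^{(i)},q[\mu])$, so $|\nabla H|\le C\beta\sqrt N$. The Hessian is a block diagonal term of norm at most $C\beta$ plus a covariance term of norm at most $C\beta^2$. So Lemma~\ref{lem:disc} applies with $D,G\le CN$ and with $s^2$ given by (\ref{eq:grad}). Put $\tau=T\eta_x$. The final configuration is within total variation distance
\begin{equation}\label{eq:tv}
\zeta=CN\sqrt{(1+\tau)(\gamma+\sqrt{\eta_x})}
\end{equation}
of the corresponding diffusion $\tilde X_\tau$.

Condition on the $\alpha_{k,b}$, and let $P=P_t$ be the law of $\tilde X_t$. Define
\[
\cE_N(P)=\frac{S(P)}N+\bE_P\log Z_q(\mu)-F^*=\frac{\KL(P\|(p^*)^{\otimes N})}N+\bE_P\KL(q^*\|q[\mu]),
\]
where the second equality follows from (\ref{eq:A2}). Let $\pi\propto e^{-H}$. Up to an additive constant, $\cE_N(P)$ equals $\KL(P\|\pi)/N$. Thus $\frac d{dt}\cE_N\le-I(P\|\pi)/(2N)$ for $t>\eta_x$.

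Let $P_i$ and $\pi_i$ be the conditional laws of particle $i$ given the others. Let $q^i\propto\exp\big(\frac\beta N\sum_{j\ne i}K(X^{(j)},\cdot)\big)$. Then $\pi_i\propto e^{-\psi_i}$, where $\psi_i(x)=N\log\int e^{\beta K(x,y)/N}q^i(dy)$. By Jensen's inequality and Hoeffding's lemma,
\[
0\le\psi_i-\beta U(\cdot,q^i)\le\beta^2/(2N)\le1/2 .
\]
A perturbation of the potential with oscillation $a$ multiplies a log-Sobolev constant by at most $e^a$~\citep[Proposition 5.1.6]{bgl}. So Lemma~\ref{lem:lsi} gives $\pi_i$ a log-Sobolev constant of at most $2\Lambda$.

The measure $q[\mu]$ is the exponential tilt of $q^i$ by a function bounded by $\beta/N$. Hence $\|q[\mu]-q^i\|_1\le\beta/N$, and
\[
\bE_P\KL(P_i\|\pi_i)\ge\bE_P\big[S(P_i)+\beta U(X^{(i)},q[\mu])+\log Z_p(q[\mu])\big]-3\beta^2/N .
\]
Average over $i$. Using the tensorization inequality $S(P)\le\sum_i\bE_PS(P_i)$ and (\ref{eq:A3}), we obtain
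\[
\frac{2\Lambda}NI(P\|\pi)\ge\frac1N\sum_i\bE_P\KL(P_i\|\pi_i)\ge\cE_N(P)-\frac{3\beta^2}N .
\]
The law $P_{\eta_x}$ is still uniform, so $\cE_N(P_{\eta_x})\le2\beta$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:EN}
\cE_N(P_\tau)\le\bar\cE:=2\beta e^{-(\tau-\eta_x)/(4\Lambda)}+3\beta^2/N .
\end{equation}

\subsection{The output}
Let $\mu$ and $\chi$ be the final empirical measures of the $X$ and $Y$ particles. Given the state before the last inner loop, the final $Y$ particles are independent, and each has law within $\gamma$ of $q[\mu]$. By Jensen's inequality and Hoeffding's lemma, the conditional expectation of $\log Z_p(\chi)$ is at most
\[
\log Z_p(q[\mu])+2\beta\gamma+\beta^2/(2N).
\]
The function $\beta^{-1}\big(\log Z_q(\mu)+\log Z_p(q[\mu])\big)$ is bounded by $2$ in absolute value. By (\ref{eq:tv}), replacing the final configuration by $\tilde X_\tau$ changes its mean by at most $4\zeta$. Now (\ref{eq:soft}), (\ref{eq:A4}) and (\ref{eq:EN}) give
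\[
\bE\,\NI(\mu,\chi)\le\frac{\bar\cE+C\log\beta}\beta+\sqrt{2\bar\cE}+4\zeta+2\gamma+\frac\beta{2N}.
\]
Choose, in this order,
\[
\beta=C\eps^{-1}\log(1/\eps),\qquad N=\lceil C\beta^2/\eps^2\rceil,\qquad\tau=\lceil C\Lambda\log\beta\rceil .
\]
Then choose $\eta_x$ and $\eta_y$ as the largest reciprocals of integers that meet the step size condition of Lemma~\ref{lem:disc} and make $\sqrt{\eta_x}$ and $\gamma$ at most $c\eps^2/(\tau N^2)$. The expected error is then at most $\eps$. By Proposition~\ref{prop:lift}, the same holds for the induced strategies.

Each of $N,T,k_1,k_2$ is at most $C$ times an absolute power of $\beta\Lambda$, and $\beta\Lambda\le C\beta^{3n}$. The algorithm evaluates $K$ and $\nabla K$ at most $C(T+1)(k_1+k_2)N^2$ times. This is at most $C\eps^{-c_0n}$ for an absolute constant $c_0$. \qed

\end{document}
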